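# The Gap Between ProtoDash and ProtoGreedy Closes Only at Exact Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prototypes with non-negative importance weights can be selected by ProtoGreedy, which compares exact marginal gains, or by the faster ProtoDash, which compares gradients. ProtoGreedy attains a $1-e^{-\gamma}$ fraction of the best score of $m$ prototypes, where $\gamma$ is the submodularity ratio. The known guarantee for ProtoDash depends instead on the conditioning of the kernel matrix, and Gurumoorthy et al. asked whether this gap can be closed. We determine the worst-case ratio of ProtoDash, up to a constant factor, for every fixed $\gamma$. For every $\gamma<1$ it is $\Theta(1/m)$, and neither oversampling nor any other continuous selection rule helps. At $\gamma=1$ it is at least $0.33$ regardless of conditioning, and at least $0.68>1-1/e$ when a data set is summarized by its own points. This jump is due to the non-negativity of the weights. With signed weights, the worst-case ratio is exactly $1/m$ even at $\gamma=1$.

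## I. Introduction

Summarizing a data set by a few of its members is usually posed as maximizing a monotone set function over sets of at most $m$ items. If the function has diminishing returns, greedy selection attains a $1-1/e$ fraction of the optimum [3]. If returns diminish only approximately, as measured by the submodularity ratio $\gamma$, the fraction is $1-e^{-\gamma}$ [4].

Gurumoorthy, Dhurandhar, Cecchi and Aggarwal [1], extending Kim et al. [2], brought this theory to prototypes with non-negative weights. Their algorithm ProtoGreedy inherits the bound $1-e^{-\gamma}$. For their main algorithm, ProtoDash, they prove the bound $1-e^{-c}$, where $c$ is a restricted eigenvalue of the normalized kernel matrix. Two nearly identical data points suffice to make this bound vacuous. The two algorithms perform alike in the experiments of [1], and closing the gap between their guarantees is left there as an open problem.

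We ask whether ProtoDash has any guarantee in terms of $\gamma$ alone. Our contributions are as follows.

- For every $\gamma<1$ we construct instances with submodularity ratio at least $\gamma$ on which ProtoDash attains only $O(1/m)$ of the optimum, even with any prescribed number of extra iterations. This order is tight, and the construction defeats every continuous selection rule.
- For every $c\in(0,1)$ and $\gamma<1$, ProtoDash can be held to $c+o(1)$. Thus the bound $1-e^{-c}$ is tight to first order in $c$, even on nearly submodular instances.
- If the score is exactly submodular, ProtoDash has a constant guarantee with no spectral assumption. Its worst-case relative loss after $T\ge m$ iterations is $\Theta(m/T)$. When a data set summarizes itself, the guarantee exceeds $1-1/e$.
- Without the sign constraint, even exact submodularity gives gradient-based selection only $1/m$.

## II. Problem Statement

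Let $K$ be the positive definite kernel matrix of a source set $X^{(2)}$. Let $\mu_j$ be the average kernel value between source point $j$ and a target set $X^{(1)}$. Following [1], define
$$
l(w)=w^T\mu-\tfrac12 w^TKw,\qquad f(L)=\max_{w\ge0,\ \mathrm{supp}(w)\subseteq L} l(w).
$$
Write $\zeta^{(L)}$ for the maximizer and $g(L)=\mu-K\zeta^{(L)}$ for the gradient there. To avoid factors of two we often use $F=2f$. We write $F(S\mid L)=F(L\cup S)-F(L)$ and $x_+=\max(x,0)$.

Starting from $L=\emptyset$, ProtoGreedy repeatedly adds the $j\notin L$ with the largest gain $F(j\mid L)$. ProtoDash adds the one with the largest $g_j(L)$. Let $L_T$ be the set held by ProtoDash after $T$ iterations, or the whole source set if that is exhausted earlier. Let $L^*$ be an optimal set of size at most $m$.

An *instance* is a pair $(K,\mu)$ with $K$ positive definite, $K_{jj}=1$ for all $j$, and $f(L^*)>0$. Without the unit diagonal, one could hide any candidate from ProtoDash just by rescaling it.

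Every instance comes from data. Choose unit vectors $\phi_j$ with Gram matrix $K$ and a vector $y$ with $\langle y,\phi_j\rangle=\mu_j$. Scaling $\mu$ changes neither the selections nor the ratios, so we may use the cosine kernel with source $\{\phi_j\}$ and target $\{y\}$.

## III. Related Work

ProtoDash is a non-negative form of orthogonal matching pursuit (OMP). Das and Kempe [4] proved the bound $1-e^{-\gamma\lambda}$ for OMP, where $\lambda$ is a smallest sparse eigenvalue. Elenberg et al. [5] proved a bound in terms of restricted concavity and smoothness, which [1] extended to non-negative weights. The streaming guarantees for prototypes in [6] use similar parameters. To our knowledge, it was not known whether the spectral parameter in the ProtoDash bound could be replaced by $\gamma$.

Existing negative results address other questions. Harshaw et al. [7] show that $1-e^{-\gamma}$ is optimal for general set functions in the value oracle model. Lin et al. [8] relate the condition number in sparse least squares to the hardness of small-set expansion. Soussen et al. [9] separate OMP from exact greedy selection for support recovery, without controlling $\gamma$. That near-collinearity can hide a useful vector from OMP is well known. The difficulty here is to hide almost all the value while creating almost no complementarity, relative to any subset.

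Our positive results use three earlier ideas. Lemma IV.5 is the standard $\ell_1$ analysis of greedy approximation [10], [11]. Slawski and Hein [12] showed that positivity conditions on a Gram matrix control the $\ell_1$ norm of non-negative least squares weights. The connection between submodularity, suppressor variables and non-negative partial correlations appears in [13], [14], [15].

## IV. Limits of Gradient-Based Selection

Our examples can be read as a market. Two groups of *suppliers* have nearly opposite feature vectors. Their useful component appears only when large weights cancel, so after the first selection their gradients are tiny. A third group of *consumers* has negative gradient, but lets the score grow linearly once all three groups are present.

Suppliers and consumers are complements, which threatens weak submodularity. We therefore build a large, nearly fixed demand into the target. Consumers then receive zero weight until many suppliers have been selected. By that time a single new participant barely moves the price, so its marginal gain nearly bounds its contribution to any larger set.

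### A. Preliminaries

**Definition 1 (Submodularity ratio).** The ratio $\gamma(f)$ is the largest $\gamma\in[0,1]$ such that
$$
\sum_{j\in S}F(j\mid L)\ \ge\ \gamma\,F(S\mid L)\quad\text{for all disjoint }L,S. \tag{1}
$$
It equals $1$ exactly when $f$ is submodular. It is at most each restricted ratio $\gamma_{U,r}$ of [1], [4], so our examples apply to those ratios too.

**Definition 2 (Worst-case ratio).** For $T\ge m$, let $R(\gamma,m,T)$ be the infimum of $f(L_T)/f(L^*)$ over instances with $\gamma(f)\ge\gamma$.

**Definition 3 (Summarization instance).** An instance is a *summarization instance* if $\mu=K\pi$ for a strictly positive vector $\pi$. Up to scale, the target is then the source set with point masses $\pi$. Uniform $\pi$ is the case $X^{(1)}=X^{(2)}$.

We use three elementary facts.

*Optimality.* The gradient $g(L)$ is non-positive on $L$ and vanishes on the support of $\zeta=\zeta^{(L)}$. Hence $F(L)=\mu^T\zeta=\zeta^TK\zeta$. For $j\notin L$ we have $F(j\mid L)\ge g_j(L)_+^2$, with equality if $L=\emptyset$ or $g_j(L)\le0$.

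*Normalization.* Any positive definite quadratic becomes an instance after rescaling its coordinates to obtain a unit diagonal. This preserves $f$ and divides $g_j$ by the square root of the original diagonal entry.

*Decoys.* A *decoy of level* $\theta>0$ is a new element with $\mu_j=\theta$ that is orthogonal to all others. Its gradient is $\theta$ until it is selected, it adds $\theta^2$ to $F$, and it affects no other gradient. Adding decoys preserves (1).

### B. Theoretical Guarantees

All proofs are in the Appendix. The first lemma describes the market. Fix $M,Q>0$ and $d\in\{1,2\}$. For integers $a_1,\dots,a_d\ge1$ and $b\ge0$, put $\rho=\sum_i1/a_i$ and
$$
H(\mathbf a,b)=\max_{t,r\ge0}\Big\{MQ^2-M(Q-t+r)^2+2r-\rho t^2-\frac{r^2}{b}\Big\}. \tag{2}
$$
When $b=0$ we require $r=0$ and omit the last term.

**Lemma IV.1 (Market function).** *Let $(t,r)$ be the maximizer in (2) and let $s=\rho t$. Then $t>0$, $r=b(1-s)_+$, and the following hold.*

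1. *For all $(\mathbf a',b')$,*
$$H(\mathbf a',b')-H(\mathbf a,b)\le\sum_i(a_i'-a_i)\frac{t^2}{a_i^2}+(b'-b)(1-s)_+^2 .$$
2. *Increasing $a_i$ by one raises $H$ by at least $t^2/(a_i(a_i+1))$. Increasing $b$ by one raises it by at least $(1-s)_+^2/(1+\rho)$.*
3. *If $\rho MQ\ge M+\rho$, then $s\ge1$, $t=MQ/(M+\rho)$ and $H=M^2Q^2/(M+\rho)$.*
4. *In all cases, $M^2Q^2/(M+\rho)\le H\le MQ^2+1/M-2Q+1/\rho$.*

**Theorem IV.2 (Weak submodularity does not suffice).** *Let $0<\gamma<1$, and let $q$ be the least even integer with $q\ge4/(1-\gamma)$. For all $T\ge m$,*
$$
\frac{\gamma}{m}\ \le\ R(\gamma,m,T)\ \le\ \frac{16q^4}{m}.
$$
*The upper bound is witnessed by a summarization instance.*

On the same instance, ProtoGreedy attains at least $1-e^{-\gamma}$ in $m$ iterations.

The failure extends beyond the gradient. A *continuous rule* selects the $j\notin L$ that maximizes a score $\sigma(K_{L\cup j},\mu_{L\cup j},\zeta^{(L)})$, with $L$ listed in order of selection. For each size of $L$, we require $\sigma$ to be continuous, including at singular positive semidefinite matrices, and positive exactly when $\mu_j-K_{j,L}\zeta^{(L)}>0$. One example is the gradient divided by the posterior predictive standard deviation, computed with any fixed positive noise variance.

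**Corollary IV.3.** *The upper bound of Theorem IV.2 holds for every continuous rule in place of ProtoDash.*

Theorem IV.5 of [1] states that $f(L_m)\ge(1-e^{-c})f(L^*)$ with $c=c_{2m}/\tilde C_1$. With a unit diagonal, $\tilde C_1=1$. The parameter $c_{2m}$ is the least Rayleigh quotient of $K$ over differences of non-negative $2m$-sparse vectors.

**Theorem IV.4 (Prescribed conditioning).** *Fix $c,\gamma\in(0,1)$ and $\epsilon>0$. For all large $m$ and all $T\ge m$, there is an instance with $c_{2m}/\tilde C_1=c$, $\gamma(f)\ge\gamma$ and*
$$
f(L_T)\le(c+\epsilon)\,\frac Tm\,f(L^*).
$$
*Moreover, $R(\gamma,m,m)\le 40/((1-\gamma)\sqrt m)$ for all $m$.*

We now turn to $\gamma=1$. Define $\Psi(x)=2\big(\frac{x}{1-x}+\ln(1-x)\big)$ on $[0,1)$.

**Lemma IV.5 (Small weights suffice).** *Suppose that $F(U)>0$ and $\|\zeta^{(U)}\|_1^2\le\Lambda F(U)$. If $\Psi(x)\le T/\Lambda$, then $F(L_T)\ge x^2F(U)$.*

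**Theorem IV.6 (Exact submodularity suffices).** *For $T\ge m\ge2$,*
$$
\max\Big\{0.33,\ 1-\frac{4m}{T}\Big\}\ \le\ R(1,m,T)\ \le\ 1-\frac{m}{15T}.
$$
*Also, $R(\gamma,m,T)\ge0.07$ whenever $\gamma\ge1-1/(11m)$.*

**Theorem IV.7 (Summarization).** *On every summarization instance with submodular $f$, we have $f(L_m)\ge0.68\,f(L^*)$.*

**Remark.** Fix $\gamma\in(0,1]$. By Theorems IV.2 and IV.7, ProtoDash has the guarantee $1-e^{-\gamma}$ on all summarization instances with $\gamma(f)\ge\gamma$ if and only if $\gamma=1$.

Finally, let $f^\pm$ be the score without the constraint $w\ge0$. The corresponding algorithm is OMP, which selects the gradient coordinate of largest absolute value.

**Theorem IV.8 (Signed weights).** *Let $T\ge m$. Over instances with submodular $f^\pm$, the infimum of the ratio between the score of OMP after $T$ iterations and the best score of $m$ elements is exactly $1/m$.*

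## V. Time Complexity

Once $\mu$ is known, the running times given in [1] for $n$ source points are $O(m^2n+m^4)$ for ProtoDash and $O(m^4n)$ for ProtoGreedy. One might spend the savings on extra iterations, as [1] does by selecting $2m$ or $3m$ prototypes and then pruning.

For $\gamma<1$, Theorem IV.2 shows that no iteration count depending only on $m$ and $\gamma$ yields a constant ratio. Pruning cannot help, since $f$ is monotone.

For $\gamma=1$ and small $\epsilon$, Theorem IV.6 shows that $\Theta(m/\epsilon)$ iterations are necessary and sufficient to reach $(1-\epsilon)f(L^*)$ in the worst case. ProtoGreedy needs at most $\lceil m\ln(1/\epsilon)\rceil$ iterations [3].

## VI. Discussion

No fixed submodularity ratio below one can replace the spectral parameter in the ProtoDash guarantee. Exact submodularity can replace it, because the weights are non-negative.

The examples for $\gamma<1$ use kernels with negative entries, which the framework of [1] allows. This is unavoidable. If $K$ is entrywise non-negative, as for the Gaussian kernel, then Lemma IV.5 applies with $U=L^*$ and $\Lambda=m$, and gives $0.33$ for every $\gamma$.

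Two quantitative questions remain open. First, if $\gamma$ varies with $m$, we place the loss of a constant guarantee only between $1-\gamma\asymp1/m$ and $1-\gamma\asymp1/\sqrt m$. Second, we do not claim that $0.33$ and $0.68$ are optimal. In particular, we do not know whether $1-1/e$ holds on submodular instances with arbitrary targets.

## Appendix

### A. Proof of Lemma IV.1

The objective is strictly concave, and its derivative in $t$ is positive at $t=0$. Hence $t>0$, and the optimality conditions are
$$
M(Q-t+r)=\rho t=s,\qquad r=b(1-s)_+ .
$$
Under the hypothesis of part 3, they are solved by $r=0$ and $t=MQ/(M+\rho)$. This proves part 3.

For part 1, use $-Mx^2\le s^2/M-2sx$ and $s=\sum_it/a_i$. The objective for $(\mathbf a',b')$ at any feasible $(t',r')$ is at most
$$
MQ^2+\frac{s^2}M-2sQ+\sum_i\Big(\frac{2tt'}{a_i}-\frac{t'^2}{a_i'}\Big)+\Big(2(1-s)r'-\frac{r'^2}{b'}\Big).
$$
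Maximizing each bracket separately bounds this by
$$
MQ^2+\frac{s^2}M-2sQ+\sum_ia_i'\frac{t^2}{a_i^2}+b'(1-s)_+^2 .
$$
Both steps are equalities at $(\mathbf a',b',t',r')=(\mathbf a,b,t,r)$. Subtracting proves part 1.

For the first claim of part 2, keep $(t,r)$ fixed. For the second, use $(t+\omega,r+\omega)$ with $\omega\ge0$. Since $(r+\omega)^2/(b+1)\le r^2/b+\omega^2$, the increase is at least $2(1-s)\omega-(1+\rho)\omega^2$. Now maximize over $\omega$.

In part 4, the lower bound comes from setting $r=0$. The upper bound follows from $-Mx^2\le1/M-2x$ and $2t-\rho t^2\le1/\rho$. ∎

### B. Proof of Theorem IV.2

The first selection of ProtoDash is a best singleton. By (1) with $L=\emptyset$, its score is at least $\gamma F(L^*)/m$. This proves the lower bound.

If $m\le16q^4$, then $m$ decoys witness the upper bound. So assume $m>16q^4$ and set $n=\lfloor m/3\rfloor$. Then $n>2q$ and $n\ge m/5$.

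**Construction.** Take three groups $A_1,A_2,B$ of $n$ elements each. Let $t_1,t_2,r$ be the sums of the weights in these groups. For a large parameter $N$, define
$$
2l(w)=2q^2N(t_1-t_2)-N^2(t_1-t_2)^2+2q^2(t_2-r)-q(t_2-r)^2+2r-\|w\|_2^2. \tag{3}
$$
The associated matrix is positive definite. Its diagonal entries on the three groups are $N^2+1$, $N^2+q+1$ and $q+1$. The corresponding entries of $\mu$ are $Nq^2$, $(1-N)q^2$ and $1-q^2$. Normalize, and add $T$ decoys of level $T^{-1/2}$.

**Step 1: the value of ProtoDash.** Suppose $N>q^2\sqrt T$. Initially, the normalized gradient exceeds $1$ on $A_1$ and is negative on $A_2\cup B$. So ProtoDash first selects an element of $A_1$, with unnormalized weight $\omega=Nq^2/(N^2+1)$.

The unnormalized gradients of the remaining elements of $A_1,A_2,B$ are then $\omega$, $q^2-\omega$ and $1-q^2$. After normalization, all are at most $q^2/N<T^{-1/2}$. Every later selection is therefore a decoy, and $F(L_T)\le q^4+1$.

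Putting weight $1/3$ on all $3n$ elements in (3) gives $F(L^*)\ge n/3\ge m/15$. The ratio is thus at most $15(q^4+1)/m\le16q^4/m$.

It remains to verify (1) and Definition 3 for large $N$. For both we may ignore the decoys.

**Step 2: the limit $N\to\infty$.** Optimal weights are equal within each group. So the score $F_N$ depends only on the numbers $(a_1,a_2,b)$ of elements taken from the groups, and $\|w\|_2^2$ becomes $t_1^2/a_1+t_2^2/a_2+r^2/b$.

If $a_1=0$, all available entries of $\mu$ are negative. If $a_2=0$, the group $B$ is decoupled from $A_1$ and receives zero weight. In both cases
$$
F_N=\frac{N^2q^4a_1}{N^2a_1+1}. \tag{4}
$$
If $a_1,a_2\ge1$, then $F_N$ is the maximum of
$$
q^4-\big(q^2-N(t_1-t_2)\big)^2+q^3-q(q-t_2+r)^2+2r-\frac{t_1^2}{a_1}-\frac{t_2^2}{a_2}-\frac{r^2}{b}.
$$
Let $H$ be the function (2) with $d=2$ and $M=Q=q$. Since $F_N\ge0$, the maximizers and the quantities $N(t_1-t_2)$ stay bounded as $N\to\infty$. Every limit point therefore has $t_1=t_2$, so $\limsup F_N\le q^4+H$.

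Conversely, let $(t,r)$ maximize (2). Choosing $t_2=t$ and $t_1=t+q^2/N$ gives $\liminf F_N\ge q^4+H$. By uniqueness, the maximizers converge to $(t,t,r)$. Setting $H=0$ when $a_1a_2=0$, we conclude that
$$
F_N\to F_\infty=q^4\,\mathbf 1[a_1\ge1]+H .
$$

For the full set we have $\rho=2/n$. If $r$ were zero, then $s=\rho q^2/(q+\rho)\le2q/n<1$, contradicting $r=n(1-s)_+$. So for large $N$ all optimal weights on the full set are positive. They then equal $K^{-1}\mu$, and we have a summarization instance.

**Step 3: the ratio of $F_\infty$.** For $a_1,a_2\ge1$ we have $\rho\le2$ and $1/\rho\le\min_ia_i$. Part 4 of Lemma IV.1 gives
$$
\frac{q^4}{q+2}\le H\le q^3-1+\min_ia_i\le q^3\min_ia_i. \tag{5}
$$
Let $L$ have counts $(\mathbf a,b)$ and let $L\cup S$ have counts $(\mathbf a',b')$. There are four cases.

*Case 1: $a_1=0$.* Each of the $a_1'$ elements of $S\cap A_1$ has gain at least $q^4$. By (5), the joint gain is at most $a_1'(q^4+q^3)$. So (1) holds with constant $q/(q+1)$.

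*Case 2: $a_1\ge1$ and $a_2=0$.* By (5), each of the $a_2'$ elements of $S\cap A_2$ has gain at least $q^4/(q+2)$, and the joint gain is at most $a_2'q^3$. The constant is $q/(q+2)$.

*Case 3: $a_1,a_2\ge q/2$.* Compare parts 1 and 2 of Lemma IV.1 term by term. Since $1/a_i\le\rho\le4/q$, the constant is at least $1/(1+\rho)\ge q/(q+4)$.

*Case 4: $1\le\min_ia_i<q/2$.* Put $\hat a_i=\min(a_i',a_i+1)$ and $\hat\rho=\sum_i1/\hat a_i$. Since $q$ is even, $2/q\le\hat\rho\le\rho\le2$. Hence part 3 applies at both $\mathbf a$ and $\hat{\mathbf a}$, and gives
$$
H(\hat{\mathbf a},b)-H(\mathbf a,b)\le q^2(\rho-\hat\rho)=q^2\sum_i\frac{\hat a_i-a_i}{a_i(a_i+1)} .
$$
At $(\hat{\mathbf a},b)$ we have $s\ge1$ and $t\le q$. Also, $a_i'>\hat a_i$ implies $\hat a_i=a_i+1$. So part 1 gives
$$
H(\mathbf a',b')-H(\hat{\mathbf a},b)\le q^2\sum_i\frac{a_i'-\hat a_i}{a_i(a_i+1)} .
$$
The joint gain is therefore at most $q^2\Sigma$, where $\Sigma=\sum_i(a_i'-a_i)/(a_i(a_i+1))$. At $(\mathbf a,b)$ we have $t\ge q^2/(q+2)$. By part 2, the single gains sum to at least $q^4\Sigma/(q+2)^2$. The constant is $(q/(q+2))^2$.

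In every case the constant is at least $(q/(q+2))^2>1-4/q\ge\gamma$.

**Step 4: back to finite $N$.** There are finitely many pairs $(L,S)$. If $F_\infty(S\mid L)>0$, then (1) is strict in the limit, so it holds for large $N$.

Suppose instead that $F_\infty(S\mid L)=0$. If $a_1'a_2'=0$, then $F_N$ is given by (4) on all subsets of $L\cup S$. This is concave in $a_1$, so (1) holds with constant $1$.

Otherwise $a_1',a_2'\ge1$. On positive counts, $H$ is positive and strictly increasing in each $a_i$, so zero gain forces $S\subseteq B$. Since $r^2/b$ is jointly convex in $(r,b)$, the function $F_N$ is concave in $b$. Again (1) holds with constant $1$. ∎

### C. Proof of Corollary IV.3

Use the same instance. All normalized entries of $K$ and $\mu$ converge as $N\to\infty$.

Consider an ordered set $L$ of fewer than $T$ elements, consisting of decoys and at most one element of $A_1$. Its feature vectors are orthonormal, so its weights equal $\mu_L$ and also converge. Call a candidate *forbidden* if it lies in $A_2\cup B$ or would be a second element of $A_1$.

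By Step 1, every forbidden candidate has a non-positive limiting gradient, and hence a non-positive limiting score. An unused decoy exists and has a positive limiting score. There are finitely many such $L$, so for large $N$ the rule never selects a forbidden candidate. Its final value of $F$ is at most $q^4+1$. ∎

### D. Proof of Theorem IV.4

Put $M=1/c-1$. Take an integer $h\ge\gamma/(1-\gamma)$, put $Q=h+1/M$, and assume $n=\lfloor m/2\rfloor>2h$. Use two groups $A,B$ of $n$ elements each, with weight sums $t,r$, and define
$$
2l(w)=2MQ(t-r)-M(t-r)^2+2r-\|w\|_2^2 .
$$
Every diagonal entry is $M+1=1/c$. After normalization $K\succeq cI$, with equality on the difference of two coordinate vectors of $A$. Hence $c_{2m}=c$, and adding decoys does not change this.

For $a\ge1$, the score $F(a,b)$ is the function (2) with $d=1$. Also $F(0,b)=0$, since $1-MQ<0$. Put
$$
s_a=\frac{Mh+1}{Ma+1}.
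$$

**Submodularity ratio.** Let $L$ and $L\cup S$ have counts $(a,b)$ and $(a',b')$. If $a\ge h$, parts 1 and 2 of Lemma IV.1 give (1) with constant $h/(h+1)\ge\gamma$.

Now let $a<h$. By part 3, $F(i,\cdot)=M^2Q^2i/(Mi+1)$ for $0\le i\le h$. If $a'=a$, the joint gain is zero. Otherwise each element of $S\cap A$ has gain $s_as_{a+1}$. Part 1, applied at $(a+1,b)$, bounds the joint gain by
$$
s_as_{a+1}+(a'-a-1)s_{a+1}^2\le(a'-a)\,s_as_{a+1}.
$$
So (1) holds with constant $1$.

**The value of ProtoDash.** After $a$ selections from $A$ and none from $B$, the normalized gradients of unselected elements are $\sqrt c\,s_a$ on $A$ and $\sqrt c\,(1-s_a)$ on $B$. Note that $s_{2h}>1/2$. Add $T$ decoys of level $\sqrt c\,\theta$, where $s_{2h}<\theta<s_{2h-1}$. ProtoDash selects $2h$ elements of $A$ and then only decoys.

Putting unnormalized weight $1/2$ on all of $A\cup B$ gives $F(L^*)\ge n/2\ge(m-1)/4$. Therefore
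$$
\frac{F(L_T)}{F(L^*)}\le\frac4{m-1}\Big(\frac{(Mh+1)^2}{M}+Tc\,s_{2h-1}^2\Big). \tag{6}
$$
Since $s_{2h-1}\to1/2$ as $h\to\infty$, the first claim follows by taking $h$ large and then $m$ large.

For the second claim, take $T=m$ and $h=\lceil\gamma/(1-\gamma)\rceil\le1/(1-\gamma)$. The claim is trivial unless $\sqrt m>40h$, in which case $n>2h$. Choose $c$ so that $M=\sqrt m/h$. Since $c\le1/M$ and $s_{2h-1}\le1$, the bound (6) is at most $20h\sqrt m/(m-1)\le40h/\sqrt m$. ∎

### E. Proof of Lemma IV.5

Put $v=\zeta^{(U)}$ and $x_\tau^2=F(L_\tau)/F(U)$, with $x_\tau\ge0$. We may assume $x_T<1$. The Cauchy–Schwarz inequality for the inner product defined by $K$ gives
$$
v^Tg(L_\tau)=F(U)-v^TK\zeta^{(L_\tau)}\ge F(U)(1-x_\tau)>0 .
$$
The gradient is non-positive on $L_\tau$. So the next selected coordinate has gradient at least $F(U)(1-x_\tau)/\|v\|_1$, and
$$
x_{\tau+1}^2-x_\tau^2\ge(1-x_\tau)^2/\Lambda .
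$$
Now $\Psi(x)=\int_0^{x^2}(1-\sqrt u)^{-2}\,du$, and the integrand is increasing. Each iteration thus raises $\Psi(x_\tau)$ by at least $1/\Lambda$. Hence $\Psi(x_T)\ge T/\Lambda$, which gives $x_T\ge x$. ∎

### F. Proof of Theorem IV.6

**Guarantee at $\gamma=1$.** Let $v=\zeta^{(L^*)}$ have support $S$. By uniqueness of the maximizer, $F(j\mid S\setminus j)>0$ for every $j\in S$. Submodularity gives $F(\{j\})>0$, so $\mu_j>0$.

For distinct $i,j\in S$, the weights $(\mu_i,\mu_j)$ are therefore feasible, and
$$
\mu_i^2+\mu_j^2-2K_{ij}\mu_i\mu_j\le F(\{i,j\})\le\mu_i^2+\mu_j^2. \tag{7}
$$
Thus $K_{ij}\ge0$ on $S$. It follows that $\|v\|_1^2\le m\|v\|_2^2\le m\,v^TKv=mF(L^*)$.

Apply Lemma IV.5 with $\Lambda=m$. Since $\Psi(0.575)<0.995$, the ratio is at least $0.575^2>0.33$. Since $\Psi(x)\le2x/(1-x)$, it is also at least $(T/(T+2m))^2\ge1-4m/T$.

**Guarantee near $\gamma=1$.** Put $\eta=1/\gamma-1\le1/(10m)$ and $F^*=F(L^*)$. Applying (1) to a pair gives
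$$
F(j\mid L\cup i)\le(1+\eta)F(j\mid L)+\eta F(i\mid L).
$$
Let $U=\{j\in L^*:\mu_j\ge\frac12\sqrt{F^*/m}\}$. For $j\in L^*\setminus U$, iterating this inequality over the elements of $U$ gives
$$
F(j\mid U)\le(1+\eta)^{m-1}\Big(\frac{F^*}{4m}+\eta F^*\Big).
$$
One more use of (1) yields $F^*-F(U)\le0.35\,e^{0.1}F^*<0.4F^*$.

Moreover, $F(U)=\mu^T\zeta^{(U)}\ge\frac12\sqrt{F^*/m}\,\|\zeta^{(U)}\|_1$. So Lemma IV.5 applies with $\Lambda=4m$. Since $\Psi(0.35)<1/4$, the ratio is at least $0.6\cdot0.35^2>0.07$.

**Example at $\gamma=1$.** Put $n=\lfloor m/2\rfloor$, $\epsilon=n/(2T)\le1/4$ and $\lambda=1-\epsilon$. Consider a block consisting of a hub and two leaves, with
$$
K=\begin{pmatrix}1&\lambda&\lambda\\ \lambda&1&\lambda^2\\ \lambda&\lambda^2&1\end{pmatrix},\qquad \mu=(1+\delta,1,1)^T .
$$
At $\delta=0$, the unconstrained maximizer on every nonempty subset is positive. On the full block it is $(1-\lambda,1,1)/(1+\lambda)$. The values of $F$ are:

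- $1$ on singletons;
- $2/(1+\lambda)$ on the hub and one leaf;
- $2/(1+\lambda^2)$ on the two leaves;
- $(3-\lambda)/(1+\lambda)$ on the full block.

The inequalities $F(\{i,j\}\mid L)\le F(i\mid L)+F(j\mid L)$ are strict when $L$ is empty or a leaf. When $L$ is the hub, equality holds for all small $\delta$, because the leaves are orthogonal after projecting out the hub. So the block is submodular for small $\delta>0$.

Take $n$ mutually orthogonal blocks and $T$ decoys of level $\epsilon$. ProtoDash selects the hubs first. The leaves then have gradient $1-\lambda(1+\delta)<\epsilon$, so all later selections are decoys. The $2n$ leaves together have value $2n/(1+\lambda^2)\ge n(1+\epsilon)$. Letting $\delta\to0$ gives
$$
R(1,m,T)\le\frac{n+T\epsilon^2}{n(1+\epsilon)}=1-\frac{\epsilon}{2(1+\epsilon)}\le1-\frac{n}{5T}\le1-\frac m{15T}.\qquad ∎
$$

### G. Proof of Theorem IV.7

We may assume that the source has more than $m$ elements. Use the vectors $\phi_j$ and $y$ of Section II. Let $P_L$ be the orthogonal projection onto the span of $\{\phi_j:j\in L\}$.

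**Step 1: partial correlations are non-negative.** The optimal weights on the full set are $\pi>0$, so each element has positive gain given all the others. By submodularity, $F(j\mid L)>0$ whenever $j\notin L$. Hence $g_j(L)>0$ for $j\notin L$, and $\zeta^{(L)}$ is positive on all of $L$. The sign constraints are therefore inactive, and
$$
F(L)=\|P_Ly\|^2,\qquad g_j(L)=\langle(I-P_L)\phi_j,y\rangle .
$$
For distinct $i,j\notin L$, apply the argument of (7) to the normalized vectors $(I-P_L)\phi_i$ and $(I-P_L)\phi_j$. It gives
$$
\langle(I-P_L)\phi_i,(I-P_L)\phi_j\rangle\ge0. \tag{8}
$$
This is trivially true for all other pairs $i,j$.

Let $e_1,\dots,e_m$ be the Gram–Schmidt vectors of the selections of ProtoDash. Put $z_\tau=\langle y,e_\tau\rangle>0$ and $\alpha_{j\tau}=\langle\phi_j,e_\tau\rangle$. Then $F(L_m)=\sum_\tau z_\tau^2$ and $g_j(L_\tau)=g_j(L_{\tau-1})-\alpha_{j\tau}z_\tau$. By (8),
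$$
\alpha_{j\tau}\ge0,\qquad K_{ij}\ge\sum_\tau\alpha_{i\tau}\alpha_{j\tau}.
$$
The number $z_\tau$ is the largest gradient coordinate divided by a residual norm that is at most one. So $g_j(L_{\tau-1})\le z_\tau$ for all $j$.

Scale $y$ so that $\min_\tau z_\tau=1$. Gradients never increase, so $g_j(L_m)\le1$ for all $j$.

**Step 2: decoupling the optimal prototypes.** Put $\kappa=0.825$, $w=\kappa\zeta^{(L^*)}$ and $\beta_\tau=\sqrt{z_\tau^2-1}$. Define
$$
\psi_\tau(x)=2\int_0^x(\beta_\tau-\xi)_+\,d\xi .
$$
For numbers $x_j\ge0$, write $\bar x_j=\min(x_j,\beta_\tau)$, so that $\psi_\tau(x_j)=2\beta_\tau\bar x_j-\bar x_j^2$. Summing over ordered pairs,
$$
\sum_{i\ne j}x_ix_j\ge\Big(\sum_j\bar x_j\Big)^2-\sum_j\bar x_j^2\ge\sum_j\psi_\tau(x_j)-\beta_\tau^2 .
$$
Apply this with $x_j=w_j\alpha_{j\tau}$ for each $\tau$. Since $\kappa^2F(L^*)=2\kappa\,w^T\mu-w^TKw$, we obtain
$$
\kappa^2F(L^*)\le\sum_\tau(z_\tau^2-1)+\sum_{j:\,w_j>0}J_j,
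$$
where
$$
J_j=2\kappa w_j\mu_j-w_j^2-\sum_\tau\psi_\tau(w_j\alpha_{j\tau}).
$$
There are at most $m$ terms $J_j$, and $\kappa^2>0.68$. It suffices to prove $J_j\le1$.

**Step 3: one prototype.** Fix $j$, and write $\omega=w_j$ and $G_\tau=g_j(L_\tau)$. Substitute $\xi=\omega(G_{\tau-1}-u)/z_\tau$ and use $G_{\tau-1}\le z_\tau$. This gives
$$
\psi_\tau(\omega\alpha_{j\tau})\ge2\omega\int_{G_\tau}^{G_{\tau-1}}\frac{\big(z_\tau\beta_\tau-\omega(z_\tau-u)\big)_+}{z_\tau^2}\,du. \tag{9}
$$
For $0\le p\le\kappa$, define
$$
Z_p=\frac1{\sqrt{1-p^2}},\qquad W_p=2(1-p)Z_p,\qquad u_p=Z_p+\frac{(\omega-W_p)_+^2}{4\omega(1-p)} .
$$
We claim that the integrand in (9) is at least $p$ whenever $u\ge u_p$. Drop the index $\tau$. We have $z\ge u\ge Z_p$, so $\beta\ge pz$ and
$$
z\beta=z^2-\frac{z}{z+\beta}\ge z^2-\frac1{1+p}=z^2-(1-p)Z_p^2 .
$$
With $\Delta=z-Z_p\ge0$, it follows that
$$
z\beta-\omega(z-u)-pz^2\ge(1-p)\Delta^2-(\omega-W_p)\Delta+\omega(u-Z_p)\ge0 .
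$$
The last step minimizes over $\Delta\ge0$ and uses $u\ge u_p$. This proves the claim.

The integrand is therefore at least the measure of $\{p\in[0,\kappa]:u_p\le u\}$. Sum (9) over $\tau$ and exchange the integrals. Since $G_0=\mu_j$ and $G_m\le1\le u_p$,
$$
\sum_\tau\psi_\tau(\omega\alpha_{j\tau})\ge2\omega\int_0^\kappa(\mu_j-u_p)\,dp .
$$
Consequently,
$$
J_j\le2\omega\arcsin\kappa+\frac12\int_0^\kappa\frac{(\omega-W_p)_+^2}{1-p}\,dp-\omega^2 .
$$
The function $W_p$ is decreasing, and $W_{0.6}=1$. Bound the numerator by $(\omega-1)^2$ on $[0,0.6]$ and by $(\omega-W_p)^2$ on $[0.6,\kappa]$. Integrating gives
$$
J_j\le-\Big(1-\tfrac12\ln\tfrac1{1-\kappa}\Big)\omega^2+\big(2\arcsin0.6-\ln2.5\big)\omega+\tfrac12\ln2.5+2\ln\tfrac{1+\kappa}{1.6}.
$$
Hence
$$
J_j\le-0.128\,\omega^2+0.371\,\omega+0.722\le0.722+\frac{0.371^2}{0.512}<1.\qquad ∎
$$

### H. Proof of Theorem IV.8

OMP first selects a best singleton, so submodularity gives a ratio of at least $1/m$.

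For the converse, fix $\delta\in(0,1)$. Let $\xi_1,\dots,\xi_m$ be unit vectors with pairwise inner products $\delta$, all orthogonal to a unit vector $e$. Choose $y$ with $\langle y,e\rangle=1+\delta$ and $\langle y,\xi_j\rangle=1$ for all $j$. Let $\phi_j$ be the normalization of $e+\epsilon^j\xi_j$.

Suppose $L$ is nonempty with largest index $i$. Its span has a basis consisting of $e+\epsilon^i\xi_i$ and the vectors $\xi_j-\epsilon^{i-j}\xi_i$ for $j\in L\setminus i$. As $\epsilon\to0$, this basis converges to the linearly independent vectors $e$ and $\xi_j$, $j\in L\setminus i$. Therefore
$$
2f^\pm(L)\to(1+\delta)^2+\chi(|L|-1),\qquad \chi(x)=\frac{x}{1-\delta+\delta x}.
$$
The function $\chi$ is strictly concave, and $\chi(1)=1<(1+\delta)^2$. So the limiting gains strictly decrease with $|L|$, and $f^\pm$ is submodular for small $\epsilon$.

Add $T$ decoys of level $\sqrt{\delta/T}$. For small $\epsilon$, OMP first selects some $\phi_i$. The residual is then orthogonal to $\phi_i$, so its inner product with any $\phi_j$ has absolute value at most $\|y\|\,\|\phi_j-\phi_i\|\to0$. All later selections are thus decoys. As $\epsilon\to0$, the limiting ratio is at most
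$$
\frac{(1+\delta)^2+\delta}{(1+\delta)^2+\chi(m-1)},
$$
which tends to $1/m$ as $\delta\to0$. ∎

## References

[1] K. S. Gurumoorthy, A. Dhurandhar, G. Cecchi and C. Aggarwal, "Efficient data representation by selecting prototypes with importance weights," *ICDM*, 2019. arXiv:1707.01212.

[2] B. Kim, R. Khanna and O. Koyejo, "Examples are not enough, learn to criticize! Criticism for interpretability," *NIPS*, 2016.

[3] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, 1978.

[4] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," *ICML*, 2011.

[5] E. R. Elenberg, R. Khanna, A. G. Dimakis and S. Negahban, "Restricted strong convexity implies weak submodularity," *Annals of Statistics*, 2018.

[6] K. S. Gurumoorthy and A. Dhurandhar, "Streaming methods for restricted strongly convex functions with applications to prototype selection," arXiv:1807.08091, 2018.

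[7] C. Harshaw, M. Feldman, J. Ward and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," *ICML*, 2019.

[8] H. Lin, V. Mirrokni and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[9] C. Soussen, R. Gribonval, J. Idier and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Transactions on Information Theory*, 2013.

[10] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, "Approximation and learning by greedy algorithms," *Annals of Statistics*, 2008.

[11] S. Shalev-Shwartz, N. Srebro and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM Journal on Optimization*, 2010.

[12] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization," *Electronic Journal of Statistics*, 2013.

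[13] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," *STOC*, 2008.

[14] Y. Ma, R. Garnett and J. Schneider, "Submodularity in batch active learning and survey problems on Gaussian random fields," arXiv:1209.3694, 2012.

[15] J. Kelner, F. Koehler, R. Meka and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," arXiv:1905.01282, 2019.
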